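\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\eqD}{\stackrel{\mathcal{D}}{=}}

\title{A short proof of the joint limit law for the supremum and its location
of the standardized uniform empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferger showed that the location of the supremum of the standardized uniform
empirical process is asymptotically a fair coin on $\{0,1\}$, independent of the
Gumbel limit of the normalized supremum. Starting, as he does, from Jaeschke's
theorem for the supremum alone, we give a shorter proof. The location, rounded to
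the nearest integer, is exactly independent of the supremum for every sample size,
and a one-line pathwise bound controls the rounding error. Neither a martingale
nor a weighted maximal inequality is needed.
\end{abstract}

\section{Introduction and Main Result}

Let $F_n$ be the empirical distribution function of independent observations
$X_1,\ldots,X_n$ from the uniform law on $(0,1)$, and write
$u_n(t)=\sqrt{n}\,(F_n(t)-t)$. We study the standardized process and its supremum,
$$
 Q_n(t)=\frac{|u_n(t)|}{\sqrt{t(1-t)}},\quad 0<t<1,
 \qquad V_n=\sup_{0<t<1}Q_n(t).
$$
Call $t\in(0,1)$ a \emph{maximizing point} if $\max\{Q_n(t),Q_n(t-)\}=V_n$, and let
$\tau_n$ be the smallest one.

The divergence $V_n\toP\infty$ goes back to Chibisov \cite{Chibisov}. For $n\ge3$ put
$$
 a_n=\sqrt{2\log\log n},\qquad
 b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi .
$$
Jaeschke \cite{Jaeschke} proves that
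\begin{equation}\label{jaeschke}
 a_nV_n-b_n\toD Y,\qquad\text{where }\ \PP(Y\le y)=\exp\{-2e^{-y}\},\ y\in\mathbb{R}.
\end{equation}
Since $a_n\to\infty$ and $b_n/a_n^2\to1$, this contains Chibisov's result in the
sharper form
\begin{equation}\label{growth}
 V_n/a_n\toP1 .
\end{equation}
In contrast, the unweighted supremum
$$
 W_n=\sup_{0\le t\le1}|u_n(t)|
$$
converges in distribution by Kolmogorov's theorem \cite{Kolmogorov}, and so is
bounded in probability.

Ferger \cite{Ferger} extends (\ref{jaeschke}) to the pair formed by the supremum and
its location. The purpose of this note is a simpler proof of his result.

\begin{theorem}[Ferger]\label{Thm}
Let $Z$ be independent of $Y$, with $\PP(Z=0)=\PP(Z=1)=\frac12$. Then, for every real
$x\ne0$ and every real $y$,
\begin{equation}\label{limit}
 \lim_{n\to\infty}\PP(\tau_n\le x,\ a_nV_n-b_n\le y)=\PP(Z\le x)\exp\{-2e^{-y}\}.
\end{equation}
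Consequently $(\tau_n,a_nV_n-b_n)\toD(Z,Y)$.
\end{theorem}

Most of the proof in \cite{Ferger} serves to show that $\tau_n$ approaches the
boundary. A maximal inequality for $Q_n$ is derived from the martingale
$u_n(t)/(1-t)$ and a weighted submartingale inequality. It is applied on
$[\alpha_n,1-\alpha_n]$ for a suitably slow sequence $\alpha_n\to0$, and the suprema
inside and outside this interval are then compared. We replace all these steps by
the inequality
$$
 \sqrt{\tau_n(1-\tau_n)}\;V_n\le W_n ,
$$
which is immediate from the definition of $\tau_n$.

As in \cite{Ferger}, the marginal limit (\ref{jaeschke}) is quoted and not reproved.
The only other result we quote is that $W_n$ is bounded in probability, and
Remark~\ref{rotation} shows in a few lines how to do without it. The idea of sharing
the mass between the two endpoints by reflecting the sample is taken from
\cite{Ferger}. The same two-point limit occurs for change-point estimators when there
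is no change; see Cs\"org\H{o} and Horv\'ath \cite{CH} and Proposition~1 of Erlemann,
Lockhart and Yao \cite{ELY}. Information on the location can also be drawn from
Jaeschke's results for subintervals, as in Appendix~A.2 of Moscovich, Nadler and
Spiegelman \cite{MNS}. Those results are not used here.

\section{The proof}

We begin with the elementary facts about $\tau_n$ noted in the introduction of
\cite{Ferger}. Uniqueness is stated there without proof, so we include the verification.

\begin{lemma}\label{sym}
Almost surely $0<V_n<\infty$, and there is exactly one maximizing point, which is one
of the observations. Moreover, $(\tau_n,V_n)\eqD(1-\tau_n,V_n)$.
\end{lemma}

\begin{proof}
The observations cut $(0,1)$ into finitely many open intervals. On each of them
$Q_n=\sqrt n\,|g_p|$ for some $p\in\{0,\frac1n,\ldots,1\}$, where
$$
 g_p(t)=\frac{p-t}{\sqrt{t(1-t)}}=p\sqrt{\frac{1-t}{t}}-(1-p)\sqrt{\frac{t}{1-t}}
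$$
is strictly decreasing. Hence on such an interval $Q_n$ stays strictly below the
larger of its limits at the two ends. As $Q_n(0+)=Q_n(1-)=0$, we see that
$0<V_n<\infty$, that maximizing points exist, and that all of them are observations.

Two distinct maximizing points would give $g_p(X_i)^2=g_q(X_j)^2$ for some $i\ne j$
and $p,q\in\{0,\frac1n,\ldots,1\}$. Given $X_j$, each of these finitely many equations
holds for at most two values of $X_i$, because $g_p$ is injective. So it has
probability zero.

Finally, the sample $1-X_1,\ldots,1-X_n$ has the same law as the original one, and its
standardized process is $t\mapsto Q_n((1-t)-)$. This process has supremum $V_n$ and,
almost surely, the single maximizing point $1-\tau_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm}]
Round $\tau_n$ to $Z_n=\mathbf{1}\{\tau_n>\frac12\}$. By Lemma~\ref{sym} we have
$\tau_n\ne\frac12$ almost surely and $(Z_n,V_n)\eqD(1-Z_n,V_n)$. Thus, for every $n$,
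the variable $Z_n$ is a fair coin independent of $V_n$:
\begin{equation}\label{coin}
 \PP(Z_n=0,\ V_n\in B)=\tfrac12\,\PP(V_n\in B)\qquad\text{for all Borel sets }B.
\end{equation}
By the definition of $\tau_n$,
$$
 \sqrt{\tau_n(1-\tau_n)}\;V_n=\max\{|u_n(\tau_n)|,|u_n(\tau_n-)|\}\le W_n .
$$
Since $W_n$ is bounded in probability and $V_n\toP\infty$, the rounding error satisfies
\begin{equation}\label{error}
 |\tau_n-Z_n|=\min\{\tau_n,1-\tau_n\}\le2\tau_n(1-\tau_n)\le2\,(W_n/V_n)^2\toP0 .
\end{equation}
Let $0<x<1$. The events $\{\tau_n\le x\}$ and $\{Z_n=0\}$ agree whenever
$|\tau_n-Z_n|<\min\{x,1-x\}$. So (\ref{coin}) and (\ref{error}) give
\begin{equation}\label{uniform}
 \sup_B\big|\PP(\tau_n\le x,\ V_n\in B)-\tfrac12\,\PP(V_n\in B)\big|
 \le\PP\big(|\tau_n-Z_n|\ge\min\{x,1-x\}\big)\to0 .
\end{equation}
Taking $B=(-\infty,(y+b_n)/a_n]$ and using (\ref{jaeschke}), we obtain (\ref{limit}).
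The event $\{\tau_n\le x\}$ is impossible for $x<0$ and certain for $x\ge1$, so
(\ref{limit}) is trivial in the first case and is (\ref{jaeschke}) in the second. The
omitted points $(0,y)$ are discontinuity points of the distribution function of
$(Z,Y)$, and convergence in distribution follows.
\end{proof}

The proof is complete. We add two remarks on its inputs.

\begin{remark}
The asymptotic independence (\ref{uniform}) holds uniformly over all Borel sets $B$,
and it used (\ref{jaeschke}) only through $V_n\toP\infty$. The Gumbel law enters
solely to identify the second marginal.
\end{remark}

\begin{remark}\label{rotation}
Kolmogorov's theorem served only to give $W_n/V_n\toP0$, and this also follows from
(\ref{growth}). We use the rotation invariance of the uniform law, familiar from
Kuiper's test \cite{Kuiper}. For $s\in[0,1)$ let $V_n^s\eqD V_n$ be the standardized
supremum of the uniform sample $X_i-s \pmod 1$, $1\le i\le n$. Almost surely the
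empirical process of this sample equals $u_n(s+t)-u_n(s)$ for $0\le t\le1-s$, and so
$|u_n(s+t)|\le|u_n(s)|+\sqrt t\,V_n^s$ for these $t$. For fixed $k\in\mathbb{N}$ it
follows that
$$
 \frac{W_n}{a_n}\le\max_{s\in\{0,\frac1k,\ldots,\frac{k-1}k\}}
 \Big(\frac{|u_n(s)|}{a_n}+\frac1{\sqrt k}\,\frac{V_n^s}{a_n}\Big)\toP\frac1{\sqrt k},
$$
by $\mathbb{E}[u_n(s)^2]\le\frac14$ and (\ref{growth}). As $k$ is arbitrary,
$W_n/a_n\toP0$, and hence $W_n/V_n\toP0$. Theorem~\ref{Thm} can therefore be proved
with (\ref{jaeschke}) as the only quoted result.
\end{remark}

\end{document}
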